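# An Exact Threshold for Duality in Entropy-Regularized Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a finite unichain Markov decision process (MDP), maximizing the average reward under a conditional-entropy penalty is dual to solving regularized Bellman optimality equations (Neu et al., 2017). We determine how far this duality extends. For MDPs on Borel spaces, without continuity, compactness or recurrence assumptions, we assign a *margin* to each reward function. We show that it equals the distance to the rewards for which no absolutely continuous stationary distribution attains the dual value. Under a Slater-type condition, a positive margin yields a solution of the regularized Bellman equations, even for rewards that are unbounded below. Our main result is that every MDP and reference policy have a critical learning rate $\kappa\in[0,\infty]$. Below $\kappa$, the finite duality theorem holds in full, with bounded value functions, for all rewards in $[0,1]$. At every learning rate above $\kappa$, it fails for some such reward. The finite unichain and minorization conditions of earlier work are special cases of $\kappa=\infty$.

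## 1 Introduction

Average-reward control can be posed as an optimization problem over stationary state-action distributions, or as a fixed-point equation for a value function. Neu et al. (2017, Proposition 2 and Section 3.2) showed that the two formulations remain dual after regularization by the conditional entropy. In a finite unichain MDP, the regularized Bellman optimality equations have a solution, unique up to a constant. This solution gives both the optimal value and the optimal policy of the convex program.

The usual conditions for such results restrict all policies at once. This is true of the unichain assumption, and of the minorization conditions used more recently by Alkır et al. (2026) and Akbaş et al. (2026). Regularization suggests that less should suffice, since a policy pays for deviating from the reference policy. A policy with poor recurrence properties should be harmless if it is too expensive to use.

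In this paper we turn this idea into an exact criterion. We compare the dual value with the regularized reward that can be sustained inside sets of vanishing measure, and call the difference the margin. The margin is precisely the size of the reward perturbations under which duality persists (Theorem 1). Under a Slater-type condition, a positive margin gives a solution of the Bellman equations. With irreducible dynamics, so does the mere existence of an optimizer (Theorem 2). We then characterize when bounded solutions exist (Theorem 3) and deduce the critical learning rate of an arbitrary MDP (Theorem 4).

The closest earlier results concern deterministic transitions. There, exponentiation turns the Bellman equations into a linear eigenproblem (Todorov, 2007), known as the multiplicative Poisson equation. Kontoyiannis and Meyn (2003) solve it for small rewards. Pitera and Stettner (2023) give a bound on the reward span that is sharp over a class of mixing chains, and study which chains allow all bounded rewards. Our margin is modeled on two quantities from this linear theory. One is the gap to the essential spectral radius (Wu, 2004). The other is the gap between pressure and pressure at infinity, which characterizes strong positive recurrence of countable Markov shifts (Rühr and Sarig, 2021; see also Gurevich and Savchenko, 1998). With random transitions the exponentiated equations are nonlinear, and we use no spectral theory.

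In finite dimension, equations of this kind are well understood through nonlinear Perron–Frobenius theory (Akian and Gaubert, 2003; Lins, 2021), so our contribution concerns general spaces. For unregularized Borel MDPs, sufficient conditions are known that rely on continuity (Hernández-Lerma and Lasserre, 1999) or on majorization of the transition kernel (Yu, 2019, 2020). Near-monotone costs (Borkar and Meyn, 2002) are another precursor of a positive margin. Borrowed proof techniques are credited where they appear.

Section 2 sets up the problem and Section 3 states the main results. Section 4 describes the dynamic-programming construction behind them. Section 5 draws a consequence for Mirror Descent and Dual Averaging, and Section 6 gives examples. Longer proofs are in the appendices.

**Notation.** All sets and functions are measurable. We write $\mu(f)=\int f\,d\mu$ and $\operatorname{sp}(f)=\sup f-\inf f$. The symbols $\ll$ and $\sim$ denote absolute continuity and equivalence of measures. The hitting time of $C$ is $\tau_C=\inf\{t\ge0:X_t\in C\}$.

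## 2 Preliminaries on Markov decision processes

Let the state space $\mathcal X$ and the action space $\mathcal A$ be standard Borel spaces. Let $P(\cdot|x,a)$ be a transition kernel, and let the reward $r:\mathcal X\times\mathcal A\to\mathbb R$ be bounded above. A policy is a kernel $\pi(da|x)$, and $P_\pi$ is its state transition kernel. We fix a learning rate $\eta>0$ and a reference policy $\pi'$, and put $P'=P_{\pi'}$ and $PV(x,a)=\int V\,dP(\cdot|x,a)$.

A state-action distribution factors as $\mu=\nu_\mu\otimes\pi_\mu$. It belongs to the set $\Delta$ of stationary distributions if $\nu_\mu P_{\pi_\mu}=\nu_\mu$. The primal problem is to maximize over $\Delta$ the objective

$$\tilde\rho(\mu)=\mu(r)-\frac1\eta D(\mu\|\pi'),\qquad D(\mu\|\pi')=\int \mathrm{KL}\big(\pi_\mu(\cdot|x)\,\|\,\pi'(\cdot|x)\big)\,\nu_\mu(dx).\tag{1}$$

For $V:\mathcal X\to[-\infty,\infty)$ bounded above, the Bellman operator and the greedy policy are

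$$TV(x)=\frac1\eta\log\int e^{\eta(r+PV)(x,a)}\,\pi'(da|x),\qquad G[V]=e^{\eta(r+PV-TV)}\,\pi'.\tag{2}$$

Where $TV=-\infty$ we set $G[V]=\pi'$. The operator $T$ is monotone, commutes with adding constants, and is continuous along decreasing sequences. The regularized Bellman optimality equations are

$$V+\lambda=TV,\qquad\lambda\in\mathbb R.\tag{3}$$

Bounded solutions are the direct analogue of solutions in a finite MDP. They give $\|T^n0-n\lambda\|_\infty\le\operatorname{sp}(V)$, so $\lambda$ is the optimal regularized gain from every state.

Put $r_\pi(x)=\int r(x,a)\,\pi(da|x)-\frac1\eta\mathrm{KL}(\pi(\cdot|x)\|\pi'(\cdot|x))$, so that $\tilde\rho(\nu\otimes\pi)=\nu(r_\pi)$. The Gibbs variational principle states that

$$r_\pi+P_\pi V\le TV.\tag{4}$$

For $\pi=G[V]$, equality holds with all terms finite wherever $TV>-\infty$.

We measure the size of sets with a probability measure $m$ on $\mathcal X$ such that $mP'\ll m$. One always exists: take $\sum_{t\ge0}2^{-t-1}\nu_0P'^t$ for any initial law $\nu_0$. Let $\Delta_m=\{\mu\in\Delta:\nu_\mu\ll m\}$. Call a set $S$ *closed* for a kernel $Q$ if $Q(S|x)=1$ for $m$-almost every $x\in S$. Policies equivalent to $\pi'$ at almost every state have the same closed sets.

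The following conditions appear in Theorems 2 and 3. Theorems 1 and 4 assume neither.

**Assumption 1.** There is $\mu^0=m\otimes\pi^0\in\Delta$ with $\tilde\rho(\mu^0)>-\infty$ and $\pi^0(\cdot|x)\sim\pi'(\cdot|x)$ for all $x$. Every closed set for $P'$ has $m$-measure $0$ or $1$.

**Assumption 2.** The kernel $P'$ has an invariant probability $\nu'$, and under $\pi'$ we have $\sup_x\mathbb E_x\tau_C<\infty$ whenever $\nu'(C)>0$.

Assumption 1 asks for one ergodic feasible point of full support. Assumption 2 is uniform ergodicity of the reference chain, with periodicity allowed. Under Assumption 2 we always take $m=\nu'$, which is the only invariant probability of $P'$.

For bounded $r$, Assumption 2 implies Assumption 1 with $\pi^0=\pi'$. Indeed, if $S$ is closed and $m(S)>0$, the chain started from $m(\cdot|S)$ never hits $S^c$, so $m(S^c)=0$.

## 3 Regularized MDPs: The exact range of duality

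### 3.1 The margin

For $B\subseteq\mathcal X$, define

$$\lambda(B)=\inf\{\lambda\in\mathbb R:\ TW\le W+\lambda\text{ on }B\text{ for some bounded }W:\mathcal X\to\mathbb R\}.$$

This is nondecreasing in $B$, and $\lambda^*=\lambda(\mathcal X)\le\sup r$ is the value of the Lagrange dual of (1). Integrating (4) gives weak duality in a local form:

$$\tilde\rho(\mu)\le\lambda(B)\qquad\text{if }\mu\in\Delta\text{ and }\nu_\mu(B)=1.\tag{5}$$

We exclude the trivial case $\lambda^*=-\infty$. The *value at infinity* and the *margin* are

$$\lambda_\infty=\lim_{\delta\downarrow0}\ \sup_{m(B)\le\delta}\lambda(B),\qquad \Gamma=\lambda^*-\lambda_\infty\in[0,\infty].$$

Call a reward *tight* if some $\mu\in\Delta_m$ attains its dual value.

**Theorem 1.** *In every MDP, $\lambda^*=\max\{\sup_\Delta\tilde\rho,\ \lambda_\infty\}$. Moreover:*

*(a) If $\Gamma>0$, then $r$ is tight, and every maximizer of (1) lies in $\Delta_m$.*

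*(b) If $f:\mathcal X\times\mathcal A\to\mathbb R$ has $\operatorname{sp}(f)<\Gamma$, then $r+f$ has positive margin, and so is tight.*

*(c) For every real $c>\Gamma$, there is $f:\mathcal X\to[0,c]$ such that $r+f$ is not tight.*

Thus $\Gamma$ is the distance, in the span seminorm, from $r$ to the rewards that are not tight. The proof is in Appendix B.1.

### 3.2 The optimality equations

The next result, proved in Appendix B.2, connects the primal problem to (3).

**Theorem 2.** *Let Assumption 1 hold.*

*(a) Suppose $\Gamma>0$. Then (3) with $\lambda=\lambda^*$ has a solution $V^*$ that is bounded above and finite $m$-almost everywhere. Any two such solutions differ by a constant almost everywhere. Problem (1) has a unique maximizer. It has value $\lambda^*$, policy $G[V^*]$, and state distribution equivalent to $m$.*

*(b) Suppose $P'$ is $m$-irreducible, that is, $\sum_{t\ge1}P'^t(C|x)>0$ for all $x$ whenever $m(C)>0$. Let $\Gamma$ be arbitrary, and let $\mu^*$ maximize $\tilde\rho$ over $\Delta_m$. Then there is a real-valued $V$, with $P|V|<\infty$ almost everywhere for $m\otimes\pi'$, such that $V+\tilde\rho(\mu^*)=TV$ and $\pi_{\mu^*}=G[V]$ at $m$-almost every state.*

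In (b), the formulas (2) are applied to a possibly unbounded $V$. For bounded solutions we have the following characterization, proved in Appendix B.3.

**Theorem 3.** *Let $r$ be bounded.*

*(a) Under Assumption 2, (3) has a bounded solution if and only if $\Gamma>0$. In that case $\lambda=\lambda^*$, and the bounded solution is unique up to an additive constant.*

*(b) If Assumption 2 fails, then for every $c>0$ there is $C\subseteq\mathcal X$ such that (3) has no bounded solution for the reward $r+c\mathbf 1_C$.*

### 3.3 The critical learning rate

If Assumption 2 fails, put $\kappa=0$. Otherwise let $\kappa$ be the margin for $r=0$ and $\eta=1$. In this case $V=0$ solves (3) with $\lambda=0$, so Theorem 3(a) gives $\lambda^*=0$ and $\kappa>0$. Explicitly,

$$\kappa=\lim_{\delta\downarrow0}\ \inf_{\nu'(B)\le\delta}\ \sup_{W\text{ bounded}}\ \inf_{x\in B}\Big(W(x)-\log\int e^{PW(x,a)}\pi'(da|x)\Big).$$

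This number depends only on $P$ and $\pi'$. It can be read as the entropy cost per step of confining the process to rare states.

**Theorem 4.** *For every MDP and reference policy, the following hold.*

*(a) If $\eta\operatorname{sp}(r)<\kappa$, then (3) has a bounded solution $(\lambda,V)$, unique up to adding a constant to $V$. Problem (1) has a unique maximizer, with value $\lambda$ and policy $G[V]$.*

*(b) If $\eta>\kappa$, there is a reward $r:\mathcal X\to[0,1]$ for which (3) has no bounded solution.*

*In particular, the conclusion of (a) holds for all bounded rewards and all learning rates if and only if $\kappa=\infty$.*

**Proof.** If Assumption 2 fails, (a) is vacuous and (b) is Theorem 3(b) with $r=0$ and $c=1$. Otherwise, replacing $W$ by $\eta W$ shows that the zero reward has margin $\kappa/\eta$ at learning rate $\eta$. Part (a) now follows from Theorems 1(b), 2(a) and 3(a). If $\eta>\kappa$, Theorem 1(c) with $c=1$ gives a reward in $[0,1]$ that is not tight. Its margin is zero by Theorem 1(a), and Theorem 3(a) applies. ∎

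## 4 Dynamic programming in regularized MDPs

Call $U:\mathcal X\to[-\infty,\infty)$ a *subsolution* if it is bounded above and $U+\lambda^*\le TU$. The constant $-\infty$ always qualifies, and the main difficulty is to find a nontrivial subsolution without compactness. We use a clipped value iteration:

$$V_0=0,\qquad V_{n+1}=\max\big\{-n-1,\ \min\{0,\ TV_n-\lambda^*\}\big\}.\tag{6}$$

**Lemma 5.** *The iterates (6) decrease to the largest nonpositive subsolution $V_\infty$. If $\Gamma>0$, then $m(V_\infty>-\infty)>0$.*

Any such subsolution produces a primal optimum.

**Lemma 6.** *Let $\Gamma>0$, and let $U$ be a subsolution with $m(U>-\infty)>0$. There is $\nu\ll m$ such that $\nu\otimes G[U]$ is stationary and has objective $\lambda^*$. Moreover, $U+\lambda^*=TU>-\infty$ holds $\nu$-almost everywhere.*

Both lemmas are proved in Appendix A.

## 5 Algorithms

Neu et al. (2017) interpret several learning methods as approximations of Mirror Descent and Dual Averaging. On infinite spaces, even the exact iterates of these schemes may fail to exist. Theorem 4 gives a range in which they do, and in that range the usual equivalence of the two schemes for linear objectives carries over.

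**Corollary 7.** *Let $0\le r\le1$ and $\pi_0=\pi'$. For $k\ge1$ with $k\eta<\kappa$, let $\mu_k$ and $\pi_k$ be the maximizer and the greedy policy of Theorem 4(a) at learning rate $k\eta$. Then $\mu_k$ is also the unique maximizer over $\Delta$ of the Mirror Descent objective $\mu(r)-\frac1\eta D(\mu\|\pi_{k-1})$, and*

$$\mu(r)-\mu_k(r)\le \frac{D(\mu\|\pi')}{k\eta}\qquad\text{for all }\mu\in\Delta.$$

**Proof.** For $k\ge2$ we have $\log(d\pi_{k-1}/d\pi')=(k-1)\eta(r+PV-V-\lambda)$ with $V$ bounded. For $k=1$ both sides vanish. Since $\mu(PV-V)=0$ on $\Delta$, the Mirror Descent objective equals $k\mu(r)-\frac1\eta D(\mu\|\pi')$ up to a constant. The bound follows from the optimality of $\mu_k$ and $D\ge0$. ∎

## 6 Examples

The threshold can be estimated from the reference chain. Under Assumption 2, put

$$\theta(B)=\lim_{n\to\infty}\ \sup_x\mathbb P^{\pi'}_x(X_0,\dots,X_{n-1}\in B)^{1/n},\qquad\theta=\lim_{\delta\downarrow0}\ \sup_{\nu'(B)\le\delta}\theta(B).$$

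Let $\alpha_n=\sup_{x,y,B}|P'^n(B|x)-P'^n(B|y)|$. The following is proved in Appendix B.4.

**Proposition 8.**

*(a) We have $\kappa=\infty$ if the MDP is finite and weakly communicating and $\pi'$ has full support. The same holds in any MDP with $\sup|P(B|x,a)-P(B|y,b)|<1$, the supremum being over all $x,y,a,b,B$.*

*(b) Under Assumption 2, $\kappa\ge\log(1/\theta)\ge\frac1n\log(1/\alpha_n)$ for every $n$. If every $P(\cdot|x,a)$ is a point mass, then $\kappa=\log(1/\theta)$.*

Finite unichain MDPs are weakly communicating (Puterman, 1994). So by (a), Theorem 4 contains the duality theorem of Neu et al. (2017), as well as solvability under minorization. Every Markov chain is the reference chain of an MDP with $\mathcal A=\mathcal X$ and $P(\cdot|x,a)=\delta_a$. So (b) also gives the exact threshold for the multiplicative Poisson equation of each individual chain.

**A finite threshold.** Let $\mathcal X=\{0,1,\dots\}$. One action moves from $x$ to $x+1$, the other moves to $0$, and $\pi'$ is uniform. Then $\alpha_1=1/2$ and $\nu'(x)=2^{-x-1}$. Every tail $B=\{x\ge N\}$ with $N\ge1$ has $\theta(B)=1/2$. Hence $\kappa=\log2$.

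Here the primal problem itself can have no solution. Take $r(x)=1-\sqrt{x+1}+\sqrt x\in[0,1)$. A stationary distribution is determined by the law $(p_n)$ of the return time to $0$, whose mean is $1/\nu_\mu(0)$. A cycle of length $n$ earns $n-\sqrt n$ and has reference probability $2^{-n}$. The chain rule for relative entropy gives

$$\tilde\rho(\mu)=1-\frac{\log2}\eta+\frac{\nu_\mu(0)}\eta\sum_{n\ge1}p_n\log\frac{e^{-\eta\sqrt n}}{p_n}.$$

For $\eta\ge\sqrt2$, Jensen's inequality bounds the sum by $\log\sum_{n\ge1}e^{-\eta\sqrt n}<\log(2/\eta^2)\le0$. Cycles of fixed length $n\to\infty$ approach the value $1-(\log2)/\eta$, which is therefore an unattained supremum. Dual Averaging is undefined at these learning rates, although the MDP is communicating and $\pi'$ resets with probability $1/2$ at every step.

The same reference chain, viewed as an MDP with one action, has $\kappa=\infty$ by Proposition 8(a). So $\kappa$ is not determined by $P'$ alone.

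**An infinite margin with unbounded costs.** On Euclidean state and action spaces, let $X_{t+1}=F(X_t,A_t)+\zeta_t$. Take $\zeta_t$ and $\pi'$ standard Gaussian, and $F$ measurable and bounded on bounded sets. Suppose $\sup_ar(x,a)\to-\infty$ as $|x|\to\infty$, and suppose some policy equivalent to $\pi'$ has a stationary distribution with finite objective. Its state marginal $m$, like every $P'(\cdot|x)$, is equivalent to Lebesgue measure, so Assumption 1 holds.

For $W=L\mathbf 1_B$ with $L>0$ and $x\in B$, Jensen's inequality gives

$$TW(x)-W(x)\le\sup_ar(x,a)+\frac1\eta\log\big(P'(B|x)+e^{-\eta L}P'(B^c|x)\big).$$

The logarithm is nonpositive, and the first term is arbitrarily negative outside a large ball. Inside the ball, $P'(B|x)\to0$ uniformly as $m(B)\to0$. Taking $L$ large shows that $\lambda_\infty=-\infty$. Theorem 2(a) therefore applies at every learning rate, even if $F$ is discontinuous and $\pi'$ does not stabilize the system.

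## 7 Conclusion

The duality between conditional-entropy regularization and the regularized Bellman equations is governed by one comparison, between the dual value and the value sustainable on rare states. Their difference is the exact radius within which duality persists. For the zero reward, it gives the critical learning rate.

Our results concern exact solutions and give no sample-complexity bounds. When the margin is zero and the primal has no maximizer, we also do not decide whether (3) has unbounded solutions.

## Appendix A. Technical results

### A.1 Three auxiliary lemmas

**Lemma 9.**

*(a) There are decreasing sets $B_k$ with $m(B_k)\le2^{-k}$ and $\lambda(B_k)\ge\lambda_\infty$.*

*(b) For every $\ell>\lambda_\infty$ there are $\delta>0$ and $K<\infty$ such that each $B$ with $m(B)\le\delta$ admits a function $W:\mathcal X\to[0,K]$ with $TW\le W+\ell$ on $B$.*

**Proof.** (a) Choose $E_j$ with $m(E_j)\le2^{-j-1}$ and $\lambda(E_j)\ge\lambda_\infty-1/j$. Take $B_k=\bigcup_{j\ge k}E_j$.

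(b) Choose $\delta_0$ such that $\lambda(B)<\ell$ whenever $m(B)\le\delta_0$. Suppose that for each $j\ge1$ some set $E_j$ violates the claim for $(\delta,K)=(2^{-j}\delta_0,j)$. The union of these sets has measure at most $\delta_0$, so it admits a bounded $W$, which we shift to be nonnegative. This $W$ works for $E_j$ once $j\ge\sup W$, a contradiction. ∎

The next two lemmas are versions of classical facts (Meyn and Tweedie, 2009, Theorem 14.3.7; Ito, 1964).

**Lemma 10.** *Let $\nu$ be an invariant probability of a Markov kernel $Q$. Let $U$ and $h$ be bounded above, with $-\infty<U\le h+QU$ holding $\nu$-almost everywhere. Then $\nu(h)\ge0$.*

**Proof.** The bounded function $U_n=\max\{U,-n\}$ satisfies $U_n-QU_n\le h\mathbf 1_{\{U>-n\}}$ almost everywhere. The left side has integral zero. Let $n\to\infty$. ∎

**Lemma 11.** *Let $Q$ be a Markov kernel with $mQ\ll m$. Let $\nu_0\ll m$ be a probability, and put $\bar\nu_n=\frac1n\sum_{t<n}\nu_0Q^t$. Suppose there is $\delta>0$ such that $\liminf_n\bar\nu_n(B^c)>0$ whenever $m(B)\le\delta$. Then $Q$ has an invariant probability $\nu\ll m$ that vanishes on every set that is null for all $\nu_0Q^t$.*

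**Proof.** By Komlós (1967), every $L^1$-bounded sequence has a subsequence whose arithmetic means converge almost everywhere to an integrable function. Apply this to the densities of $\bar\nu_n$. We obtain probabilities $\sigma_j=g_jm$ with $g_j\to g$ almost everywhere.

We have $\sigma_jQ=(g_j+e_j)m$ with $e_j\to0$ in $L^1$, hence almost everywhere along a subsequence. Put $h_i=\inf_{j\ge i}g_j$. Then $(h_im)Q\le(g_j+e_j)m$ for all $j\ge i$, so $(h_im)Q\le gm$. Monotone convergence gives $(gm)Q\le gm$. The two sides have the same mass, so they are equal.

If $g=0$ almost everywhere, Egorov's theorem gives $B$ with $m(B)\le\delta$ and $\sigma_j(B^c)\to0$. This contradicts the hypothesis. Normalizing $gm$ gives $\nu$. ∎

### A.2 The proof of Lemma 5

By induction, the iterates decrease and dominate every nonpositive subsolution. Their limit satisfies $V_\infty=\min\{0,TV_\infty-\lambda^*\}$, so it is the largest one.

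We claim that $\sup V_n=0$ for all $n$. Suppose $\sup V_n<0$, and run (6) with $\lambda^*-\varepsilon$ in place of $\lambda^*$. The new iterates $\hat V_j$ are bounded and decreasing, and $\hat V_j\le V_j+j\varepsilon$. For small $\varepsilon>0$ we get $\hat V_n<0$ everywhere, so the upper clipping is inactive at that step. Hence

$$T\hat V_{n-1}-(\lambda^*-\varepsilon)\le\hat V_n\le\hat V_{n-1},$$

which contradicts the definition of $\lambda^*$.

Now let $\Gamma>0$. Fix $\ell\in(\lambda_\infty,\lambda^*)$ and take $\delta,K$ from Lemma 9(b). Suppose that $B=\{V_n\ge-K-1\}$ has $m(B)\le\delta$ for some $n\ge K$, and let $W$ be the corresponding function. We show by induction on $j$ that

$$V_{n+j}\le W+s_j,\qquad s_j=\max\{-j(\lambda^*-\ell),\,-K-1\}.$$

This holds for $j=0$. Outside $B$, we have $V_{n+j+1}\le V_n<-K-1\le W+s_{j+1}$. On $B$,

$$TV_{n+j}-\lambda^*\le W+s_j+\ell-\lambda^*\le W+s_{j+1},$$

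and the lower clipping level is at most $-K-1\le W+s_{j+1}$. This completes the induction.

For large $j$ we obtain $V_{n+j}\le-1$, contradicting the claim. So $m(V_n\ge-K-1)>\delta$ for all large $n$. These sets decrease, and therefore $m(V_\infty\ge-K-1)\ge\delta$. ∎

### A.3 The proof of Lemma 6

Shift $U$ so that $U\le0$, and put $\pi=G[U]$ and $F=\{U>-\infty\}$. By (4), $U+\lambda^*\le r_\pi+P_\pi U$ everywhere. In particular, $P_\pi(F|x)=1$ for $x\in F$.

Choose $b$ with $m(U\ge-b)>0$, and let $\nu_0$ be $m$ conditioned on this set. Define $\bar\nu_n$ as in Lemma 11 with $Q=P_\pi$. Note that $mP_\pi\ll m$ because $\pi\ll\pi'$. Iterating the inequality for $U$ gives

$$\bar\nu_n(r_\pi)\ge\lambda^*-b/n.$$

Take $\ell,\delta,K$ as in A.2, and put $L=\sup r+K-\ell>0$. If $m(B)\le\delta$, the corresponding $W$ satisfies $r_\pi+P_\pi W-W\le\ell+L\mathbf 1_{B^c}$. Therefore

$$\bar\nu_n(r_\pi)\le\ell+L\bar\nu_n(B^c)+K/n.$$

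Together these give $\liminf_n\bar\nu_n(B^c)\ge(\lambda^*-\ell)/L>0$. Lemma 11 provides a $P_\pi$-invariant probability $\nu\ll m$ with $\nu(F)=1$.

On $F$, put $g=TU-U-\lambda^*\ge0$. Then $U=(r_\pi-\lambda^*-g)+P_\pi U$ there, and Lemma 10 gives $\nu(r_\pi)\ge\lambda^*+\nu(g)$. By (5), $\nu(r_\pi)\le\lambda^*$. Hence $\nu(r_\pi)=\lambda^*$ and $\nu(g)=0$. ∎

## Appendix B. Proofs of the main results

### B.1 The proof of Theorem 1

**(a)** Lemmas 5 and 6 show that $r$ is tight. This also proves the formula for $\lambda^*$ when $\Gamma>0$. When $\Gamma=0$, the formula follows from (5).

Let $\nu\otimes\pi$ be a maximizer. Its objective is finite, so we may take $\pi(\cdot|x)\ll\pi'(\cdot|x)$ for all $x$. Let $\nu=\nu_a+\nu_s$ be the Lebesgue decomposition with respect to $m$. The measure $\nu_aP_\pi$ is absolutely continuous and is dominated by $\nu$, hence by $\nu_a$. Equality of masses shows that $\nu_a$ is invariant, and then so is $\nu_s$. Since $\nu_s$ is carried by an $m$-null set, (5) gives

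$$\lambda^*=\nu(r_\pi)\le\nu_a(\mathcal X)\lambda^*+\nu_s(\mathcal X)\,\ell\qquad\text{for any }\ell\in(\lambda_\infty,\lambda^*).$$

Thus $\nu_s=0$.

**(b)** The dual value of $r+f$ is at least $\lambda^*+\inf f$. Its value at infinity is at most $\lambda_\infty+\sup f$.

**(c)** The argument follows the pattern of James-type attainment theorems (Jouini et al., 2006; Orihuela and Ruiz Galán, 2012). We use the following inequality of Simons (1972).

*Let $(\phi_k)$ be uniformly bounded real functions on a nonempty set $E$. Suppose $\sum_kp_k\phi_k$ attains its supremum for every probability sequence $(p_k)$. Then $\sup_E\limsup_k\phi_k\ge\inf_\phi\sup_E\phi$, where $\phi$ ranges over the finite convex combinations of the $\phi_k$.*

Suppose $r+f$ is tight for every $f:\mathcal X\to[0,c]$. Take $B_k$ from Lemma 9(a), and set

$$E=\{\mu\in\Delta_m:\tilde\rho(\mu)\ge\lambda^*-c\},\qquad\phi_k(\mu)=\tilde\rho(\mu)+c\,\nu_\mu(B_k).$$

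These functions are uniformly bounded on $E$. The sum $\sum_kp_k\phi_k$ is the objective for the reward $r+f$ with $f=c\sum_kp_k\mathbf 1_{B_k}$. The dual value of $r+f$ is at least $\lambda^*$, so a point of $\Delta_m$ that attains it lies in $E$. Hence the supremum over $E$ is attained and equals this dual value.

If $p_k=0$ for $k>N$, then $f=c$ on $B_N$, and the dual value is at least $\lambda(B_N)+c\ge\lambda_\infty+c$. On the other hand, $\phi_k(\mu)\to\tilde\rho(\mu)\le\lambda^*$ for each $\mu\in E$, because $\nu_\mu\ll m$. Simons's inequality gives $\lambda^*\ge\lambda_\infty+c$, contradicting $c>\Gamma$. ∎

### B.2 The proof of Theorem 2

**Lemma 12.** *Under Assumption 1, $\tilde\rho$ has at most one maximizer over $\Delta_m$, and any maximizer is equivalent to $m\otimes\pi'$.*

**Proof.** Let $\mu,\hat\mu\in\Delta_m$ have finite objectives. For $0<t<1$, put $\mu_t=(1-t)\mu+t\hat\mu$. Its policy is $\pi_t=(1-w)\pi_\mu+w\pi_{\hat\mu}$, where $w=t\,d\nu_{\hat\mu}/d\nu_{\mu_t}$. Split $\log\frac{d\pi_\mu}{d\pi'}=\log\frac{d\pi_\mu}{d\pi_t}+\log\frac{d\pi_t}{d\pi'}$, and likewise for $\hat\mu$. This gives

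$$\tilde\rho(\mu_t)=(1-t)\tilde\rho(\mu)+t\tilde\rho(\hat\mu)+\frac{(1-t)D(\mu\|\pi_t)+tD(\hat\mu\|\pi_t)}\eta.\tag{7}$$

Let $\mu$ be a maximizer and take $\hat\mu=\mu^0$. Then $D(\mu^0\|\pi_t)\le\eta(\tilde\rho(\mu)-\tilde\rho(\mu^0))$ for all $t$. On $S=\{d\nu_\mu/dm>0\}$, we have $\pi_t(\cdot|x)\to\pi_\mu(\cdot|x)$ in total variation as $t\to0$. Lower semicontinuity and Fatou's lemma give $\int_S\mathrm{KL}(\pi^0\|\pi_\mu)\,dm<\infty$. So $\pi'\sim\pi^0\ll\pi_\mu\ll\pi'$ almost everywhere on $S$. By stationarity $S$ is closed for $P_{\pi_\mu}$, hence for $P'$. Therefore $m(S)=1$.

If $\mu$ and $\hat\mu$ are both maximizers, (7) shows that their policies agree $m$-almost everywhere. The positive and negative parts of $\nu_\mu-\nu_{\hat\mu}$ are then invariant for this policy. If they were nonzero, the sets where their densities are positive would be disjoint closed sets of positive measure. ∎

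**Proof of (a).** Put $V=V_\infty$. By Lemmas 5, 6 and 12 and Theorem 1(a), the unique maximizer of (1) is $\nu\otimes\pi$ with $\pi=G[V]$ and $\nu\sim m$. Also, $V+\lambda^*=TV>-\infty$ outside an $m$-null set $N_0$.

We now repair the equation on this null set. Let $N=\{x:\sum_{t\ge0}P'^t(N_0|x)>0\}$. Then $N\supseteq N_0$, $m(N)=0$, and $P'(N|x)=0$ for $x\notin N$. Since $\lambda(N)\le\lambda_\infty<\lambda^*$, there is a bounded $W\ge0$ with $TW\le W+\lambda^*$ on $N$.

Let $\bar V$ equal $W$ on $N$ and $V$ elsewhere, so that $V\le\bar V\le W$. Outside $N$ we have $T\bar V=TV=\bar V+\lambda^*$. On $N$ we have $T\bar V\le TW\le\bar V+\lambda^*$. Thus $T^n\bar V-n\lambda^*$ decreases to a solution $V^*$ of (3). Since $V$ is a subsolution, $V\le V^*\le\bar V$. In particular, $V^*=V$ and $G[V^*]=\pi$ outside $N$.

Let $U$ be another solution as in the statement. By Lemmas 6 and 12, $G[U]=\pi$ almost everywhere. Fix $s\in\mathbb R$ and put $Z=\max\{U,V^*+s\}$. Almost everywhere,

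$$Z=r_\pi-\lambda^*-d+P_\pi Z,\qquad d=P_\pi Z-\max\{P_\pi U,\ P_\pi V^*+s\}\ge0.$$

Since $\nu(r_\pi)=\lambda^*$, Lemma 10 gives $d=0$ almost everywhere. At almost every $x\in S=\{U\ge V^*+s\}$ we therefore have $P_\pi Z(x)=P_\pi U(x)>-\infty$, which forces $P_\pi(S|x)=1$. So $m(S)\in\{0,1\}$ for every $s$, and $U-V^*$ is constant almost everywhere. ∎

**Proof of (b).** Write $\mu^*=\nu\otimes\pi$ and $Q=P_\pi$. By Lemma 12, $\nu\sim m$, and we may take $\pi(\cdot|x)\sim\pi'(\cdot|x)$ for all $x$. The function

$$f=r-\frac1\eta\log\frac{d\pi}{d\pi'}-\tilde\rho(\mu^*)$$

lies in $L^1(\mu^*)$ and has mean zero. It suffices to find $V$ with $f=V-PV$ almost everywhere. Indeed, exponentiating this identity and integrating against $\pi'$ gives both conclusions.

We first approximate $f$, using an argument of Csiszár (1975). Let $h$ be bounded, with $\mu^*(h(W-PW))=0$ for all bounded $W$. We claim that $\mu^*(hf)=0$. Subtracting a constant, we may assume $\mu^*(h)=0$. For small $|t|$, the measure $\mu_t=(1+th)\mu^*$ is then in $\Delta_m$. Its policy has density $1+O(t)$ with respect to $\pi$, uniformly, so $D(\mu_t\|\pi)=O(t^2)$. Hence

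$$\tilde\rho(\mu_t)=\tilde\rho(\mu^*)+t\,\mu^*(hf)+O(t^2),$$

and optimality proves the claim. By the Hahn–Banach theorem, $f$ is an $L^1(\mu^*)$-limit of functions $W-PW$ with $W$ bounded. So there are bounded $U_n$ with

$$f=\sum_n(U_n-PU_n)\quad\mu^*\text{-a.e.},\qquad\sum_n\|U_n-PU_n\|_{L^1(\mu^*)}<\infty.$$

In particular, $\Phi=1+\sum_n|U_n-QU_n|$ is $\nu$-integrable.

To sum the $U_n$ we use a potential kernel, as in Nummelin (1984). The kernel $Q$ is $m$-irreducible. By the existence theorem for small sets (Meyn and Tweedie, 2009, Theorem 5.2.1), there are a set $C$ with $m(C)>0$, an integer $k$ and $\varepsilon>0$ such that $Q^k(\cdot|x)\ge\varepsilon\xi$ for all $x\in C$, where $\xi=m(\cdot|C)$. Put

$$R=\sum_{t\ge0}2^{-t-1}Q^t,\qquad s=2^{-k-1}\varepsilon\mathbf 1_C,\qquad M(\cdot|x)=R(\cdot|x)-s(x)\xi,\qquad H=\sum_{t\ge0}M^tR\Phi.$$

The kernel $M$ is nonnegative. Iterating $\nu=\nu M+\nu(s)\xi$ gives $\sum_t\xi M^t\le\nu/\nu(s)$, so $\xi(H)<\infty$. Also $QH\le4RH\le4(H+\xi(H))$. Thus $\{H<\infty\}$ is closed and has positive measure. It follows that $H$ and $QH$ are finite almost everywhere. Where $H<\infty$, we have $M^t1\to0$, because $\Phi\ge1$.

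Shift each $U_n$ so that $\xi(U_n)=0$. The identity $I-R=R(I-Q)$ gives $U_n=MU_n+R(U_n-QU_n)$. Iterating this on $\{H<\infty\}$ shows that $\sum_n|U_n|\le H$. Let $V=\sum_nU_n$ on that set and $V=0$ elsewhere. Since $PH<\infty$ holds $\mu^*$-almost everywhere, dominated convergence gives $f=V-PV$. ∎

### B.3 The proof of Theorem 3

Call a policy *comparable* if its density with respect to $\pi'$ is bounded above and bounded away from zero. When $r$ and $V$ are bounded, $G[V]$ is comparable. Call $C$ *uniformly accessible* if $\sup_x\mathbb E_x\tau_C<\infty$ under some comparable policy.

In that case there is $n$ such that this policy hits $C$ within $n$ steps with probability at least $1/2$, from every state. Any other comparable policy does so with probability at least $\varepsilon^n/2$, for some $\varepsilon>0$. By the Markov property, every comparable policy then has bounded mean hitting times of $C$. It also satisfies $\liminf_n\frac1n\sum_{t<n}\mathbb P(X_t\in C)>0$ from every initial law.

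**Proof of (a).** Suppose $\Gamma>0$. By Lemma 5, some set $C=\{V_\infty\ge-b\}$ with $b\ge0$ has positive measure. The function $u(x)=\mathbb E^{\pi'}_x\tau_C$ is bounded, and $\beta=\lambda^*-\inf r$ is nonnegative by (5). Put $Y=-b-\beta u$. Outside $C$ we have $P'u=u-1$, so

$$TY\ge\inf r+P'Y=Y+\lambda^*.$$

On $C$ we have $Y\le V_\infty$. Therefore $\max\{V_\infty,Y\}$ is a nonpositive subsolution, and Lemma 5 gives $V_\infty\ge Y$. The solution $V^*\ge V_\infty$ constructed in B.2 is thus bounded.

Conversely, let $(\lambda,V)$ be a bounded solution. Then $\lambda^*\le\lambda$. If $TW\le W+\ell$ with $W$ bounded, then $V+n\lambda=T^nV\le W+n\ell+\|V-W\|_\infty$ for all $n$. So $\lambda=\lambda^*$.

Take $B=B_1$ from Lemma 9(a) and put $\pi=G[V]$. The function $u(x)=\mathbb E^\pi_x\tau_{B^c}$ is bounded, and $u=1+P_\pi u$ on $B$. For $W=V+\frac1\eta\log(1+u)$, Jensen's inequality gives

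$$TW=V+\lambda^*+\frac1\eta\log\int e^{P\log(1+u)}\,d\pi\le V+\lambda^*+\frac1\eta\log(1+P_\pi u).$$

On $B$ this reads $TW-W\le\lambda^*+\frac1\eta\log\frac u{1+u}$. Since $u$ is bounded, $\lambda_\infty\le\lambda(B)<\lambda^*$.

Finally, let $U$ and $V$ be bounded solutions. By Theorem 2(a), after a shift they agree on a set $C$ of full measure. By (4), $U-V\le P_{G[U]}(U-V)$. Optional stopping at $\tau_C$ gives $U\le V$, and symmetry gives equality. ∎

**Proof of (b).** Suppose that (3) has a bounded solution for every reward $r+c\mathbf 1_C$. We derive Assumption 2. Let $(\lambda,V)$ be a bounded solution for $r$ itself, and put $\pi=G[V]$.

*Step 1: every set $C$ is uniformly accessible, or has a uniformly bounded expected number of visits under $\pi$.* Let $(\hat\lambda,\hat V)$ be a bounded solution for $r+c\mathbf 1_C$, and put $Z=\hat V-V$. By (4),

$$P_\pi Z\le T\hat V-TV=Z+\hat\lambda-\lambda-c\mathbf 1_C\le P_{G[\hat V]}Z.$$

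If $\hat\lambda\le\lambda$, summing the left inequality bounds the expected number of visits by $\operatorname{sp}(Z)/c$. If $\hat\lambda>\lambda$, the right inequality and optional stopping give $\mathbb E_x\tau_C\le\operatorname{sp}(Z)/(\hat\lambda-\lambda)$ under $G[\hat V]$.

*Step 2: $P_\pi$ has an invariant probability.* Suppose not. Run $\pi$ from a fixed state $x_0$, and take $m=\sum_{t\ge0}2^{-t-1}P_\pi^t(\cdot|x_0)$. Lemma 11 with $\nu_0=\delta_{x_0}$ gives sets $E_k$ with $m(E_k)\to1$ and $\liminf_n\bar\nu_n(E_k)=0$. These sets are not uniformly accessible. By Step 1, each $C_k=E_1\cup\dots\cup E_k$ is almost surely visited finitely often. Also, $\mathbb P(X_t\in C_k)\to1$ for each fixed $t$.

Set $k_1=1$. Given $k_j$, choose $t_j$ so that, with probability at least $3/4$, the chain avoids $C_{k_j}$ from time $t_j$ on. Then choose $k_{j+1}>k_j$ so that, with probability at least $3/4$, it lies in $C_{k_{j+1}}$ at all times $t_j,\dots,t_j+j-1$. With probability at least $1/2$, it spends all these $j$ times in $S_j=C_{k_{j+1}}\setminus C_{k_j}$.

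The sets $S_j$ are disjoint. Let $C=\bigcup_{j\text{ even}}S_j$. The even indices show that the expected number of visits to $C$ is infinite. The odd indices and the Markov property show that $\sup_x\mathbb E_x\tau_C=\infty$. This contradicts Step 1.

*Step 3.* Let $\nu$ be an invariant probability of $P_\pi$. If $\nu(C)>0$, the expected number of visits to $C$ from $\nu$ is infinite, so $C$ is uniformly accessible. Comparability gives $\nu P'\ll\nu$. Lemma 11, with $Q=P'$, $m=\nu_0=\nu$ and $\delta=1/2$, now yields a $P'$-invariant probability $\nu'\ll\nu$. It satisfies Assumption 2. ∎

### B.4 The proof of Proposition 8

Throughout, $r=0$ and $\eta=1$.

**(a)** Suppose a bounded $u$ satisfies $Pu(x,a)\le u(x)-1$ for all $x\in B$ and all $a$. Taking $W=Lu$ with $L\to\infty$ gives $\lambda(B)=-\infty$.

In the finite weakly communicating case, $P'$ has a single recurrent class $C$, so Assumption 2 holds. All sets of sufficiently small measure lie in $C^c$. The states of $C^c$ are transient under every policy, so the maximal expected hitting time of $C$ is finite. It serves as $u$.

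In the second case, call the supremum $\alpha$. Then $\alpha_1\le\alpha<1$, so $P'$ is uniformly ergodic. If $\nu'(B)\le(1-\alpha)/2$, then $P(B|x,a)\le\nu'(B)+\alpha\le(1+\alpha)/2$. Take $u=2\cdot\mathbf 1_B/(1-\alpha)$.

**(b)** For $z>\theta(B)$, the function $h(x)=\sum_{n\ge0}z^{-n}\mathbb P^{\pi'}_x(\tau_{B^c}\ge n)$ is bounded and at least $1$. On $B$ it satisfies $P'h=z(h-1)\le zh$. Jensen's inequality gives $T\log h\le\log P'h$, so $\lambda(B)\le\log\theta(B)$. Moreover,

$$\theta(B)^n\le\sup_xP'^n(B|x)\le\alpha_n+\nu'(B).$$

This proves both inequalities.

For deterministic transitions, $e^{TW}=P'e^W$. If $TW\le W+\ell$ on $B$, iteration gives $\mathbb P^{\pi'}_x(\tau_{B^c}\ge n)\le e^{n\ell+\operatorname{sp}(W)}$. Hence $\lambda(B)=\log\theta(B)$. ∎
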